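# THE CONSTANT IN THE $\mathcal O(1/k)$ CONVERGENCE RATE FOR THE VARIABLE STEPSIZE BREGMAN OPERATOR SPLITTING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager, Yashtini, and Zhang proved that the variable stepsize Bregman operator splitting algorithm (BOSVS) for minimizing $\phi(Bu)+\frac12\|Au-f\|^2$ has an ergodic objective error $E_k=\mathcal O(1/k)$, the same rate as the fixed stepsize method. This paper studies the constant in their estimate. When $\phi$ is convex and real-valued and a solution exists, $kE_k$ is shown to converge, and a formula is given for the limit. Now suppose that $\phi$ is Lipschitz continuous and that the algorithm has no proximal term in the split variable. After normalization by the Lipschitz constant and the initial error, the worst value of the limit over all problems with $\|A\|^2,\|B\|^2\le L$ is
$$\exp\left(\frac{(\log L)^2}{2\log\tau}+\mathcal O(\log L)\right)$$
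as $L\to\infty$, where $\tau>1$ is the safeguard parameter of the algorithm. Thus the constant is superpolynomial in $L$, while for a fixed stepsize it is $\mathcal O(L)$. The lower bound holds in dimension $\mathcal O(\log L)$, for problems with a unique solution. If $\|B\|$ stays bounded, as in total variation regularization, the constant is $\mathcal O(L^2)$.

**Key words.** convex optimization, BOSVS, ergodic convergence, line search, worst-case complexity

**AMS subject classifications.** 65K10, 90C25, 90C60

## 1. Introduction

We consider the problem
$$\min_{u\in\mathbb C^N}F(u):=\phi(Bu)+\tfrac12\|Au-f\|^2,\tag{1.1}$$
where $\phi:\mathbb C^l\to\mathbb R$ is convex and $A$ and $B$ are matrices. Bregman operator splitting (BOS) [13] applies the alternating direction method of multipliers (ADMM) to the splitting $w=Bu$, with $A^{\mathsf T}A$ replaced by $\delta I$ for a fixed $\delta>\|A\|^2$. In BOSVS [3], a parameter $\delta_k$ is found at each iteration by a line search that starts from the Barzilai–Borwein quotient [1]. As a safeguard, a lower bound for $\delta_k$ is multiplied by $\tau>1$ when $\delta_k$ increases. The same safeguard appears in the multiblock method of [7].

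For the ergodic mean and its error,
$$\mathbf u_k=\frac1k\sum_{j=1}^ku^{j+1},\qquad E_k=F(\mathbf u_k)-\min F,$$
Hager, Yashtini, and Zhang [6] prove that $kE_k$ is bounded. This matches the rates for ADMM [8] and BOS [11]. The bound is not quantified, since its proof uses the convergence of the iterates and the fact that $\delta_k$ increases only finitely often. We ask how much those finitely many increases can cost.

We first show that the constant is an actual limit. If $u^*$ is the solution to which BOSVS converges, then
$$\lim_{k\to\infty}kE_k=\Lambda:=\max_{s\in\partial F(u^*)}\ \sum_{j=1}^\infty\langle s,u^{j+1}-u^*\rangle .\tag{1.2}$$
Hence a large $\Lambda$ delays the algorithm at every sufficiently small tolerance.

Our main result determines how large $\Lambda$ can be. A problem with a starting guess is of *class* $(L,S,R)$, where $R\ge1$, if $\|A\|^2\le L$, $\|B\|^2\le S$, $\phi$ has Lipschitz constant at most $R$, and the starting guess is within distance $R$ of a primal-dual solution. For BOS with $\delta=2L$, the standard analysis gives $kE_k\le cLR^2$. For BOSVS we take the proximal parameter $\beta$ for $w$ to be zero, as in the experiments of [6]. With $L,S\ge2$ and $m=\min\{L,S\}$, we prove that
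$$kE_k\le L^2m^{c}\exp\left(\frac{(\log m)^2}{2\log\tau}\right)R^2\quad\text{for all }k.\tag{1.3}$$
For every large $m$, we construct a problem of class $(m,m,R)$ with
$$\Lambda\ge m^{-c}\exp\left(\frac{(\log m)^2}{2\log\tau}\right)R^2.\tag{1.4}$$
Here $c$ depends only on the parameters of the algorithm. In these examples the iterates travel superpolynomially far from the unique solution before they return. If the safeguard is deleted, the same construction shows that no bound in terms of $L$, $S$, and $R$ exists. The examples have very small slopes, so the delay in the objective appears only at high accuracy. They do not conflict with the good performance reported in [3, 6].

Earlier lower bounds for ergodic means concern the power of $k$. Davis and Yin [5] give examples showing that their ergodic rates for fixed stepsize splitting are sharp, and Chen et al. [2] show that an $\mathcal O(1/k)$ bound fails for the ergodic KKT residual of ADMM. Estimates involving a product of successive metric ratios are standard for variable metric methods; see [4]. The bound (1.4) shows that the stepsize rule of BOSVS can realize essentially the whole product. The adaptive methods of [9, 10] keep the primal and dual stepsizes in a fixed ratio. BOSVS changes only the primal stepsize, and our examples exploit the resulting change in the shape of the metric. The device of prescribing iterates and then interpolating them by a convex function is familiar from performance estimation [12].

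Section 2 states the algorithm, and section 3 derives an energy inequality. Sections 4, 5, and 6 prove (1.2), (1.3), and (1.4), respectively.

**Notation.** We write $\langle x,y\rangle=\operatorname{Re}x^{\mathsf T}y$, where $\mathsf T$ is the conjugate transpose. Also, $\|x\|_M^2=\langle x,Mx\rangle$, $t^+=\max\{t,0\}$, and $\mathcal N(A)$ is the null space of $A$. The letters $c,c_0,c_1,\dots$ denote positive constants that depend only on the parameters of the algorithm and remain valid when the parameter $C$ is decreased. The value of $c$ may change from line to line.

## 2. BOSVS

The parameters are $\tau,\eta>1$, $\beta,C\ge0$, $\rho,\delta_{\min}>0$, and $\xi,\sigma\in(0,1)$, together with any numbers $0\le\xi_k\le\min\{\xi,(1-k^{-1})^2\}$. The iterates are $x^k=(u^k,w^k,b^k)$, and we abbreviate
$$d^k=u^{k+1}-u^k,\qquad r^k=Bu^{k+1}-w^k.$$
Starting from $x^1$, $\delta_0=1$, $Q_1=0$, and $\Delta_1=\delta_{\min}$, iteration $k$ is as follows.

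> **Step 1.** Set $\hat\delta_1=1$ and $\hat\delta_k=\max\{\Delta_k,\|Ad^{k-1}\|^2/\|d^{k-1}\|^2\}$ for $k>1$, with $0/0=0$.
>
> **Step 2.** Let $\delta_k$ be the first of the values $\hat\delta_k,\eta\hat\delta_k,\eta^2\hat\delta_k,\dots$ for which $Q_{k+1}:=\xi_kQ_k+\Omega_k\ge-C/k^2$. Here $u^{k+1}$ and $\Omega_k$ are defined by
> $$\delta_kd^k+A^{\mathsf T}(Au^k-f)+B^{\mathsf T}(\rho r^k-b^k)=0,$$
> $$\Omega_k=\sigma(\delta_k\|d^k\|^2+\rho\|r^k\|^2)-\|Ad^k\|^2.$$
>
> **Step 3.** Set $\Delta_{k+1}=\tau\Delta_k$ if $\delta_k>\max\{\delta_{k-1},\Delta_k\}$, and $\Delta_{k+1}=\Delta_k$ if not.
>
> **Step 4.** Let $w^{k+1}$ minimize $\phi(w)+\frac\rho2\|w-Bu^{k+1}+b^k/\rho\|^2+\frac\beta2\|w-w^k\|^2$.
>
> **Step 5.** Set $b^{k+1}=b^k-\rho(Bu^{k+1}-w^{k+1})$.

A *primal-dual solution* is a point $x^\circ=(u^\circ,w^\circ,b^\circ)$ with
$$A^{\mathsf T}(Au^\circ-f)=B^{\mathsf T}b^\circ,\qquad -b^\circ\in\partial\phi(w^\circ),\qquad w^\circ=Bu^\circ.$$
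We use the following result from [3], in the form given in [6, Thm. 3.1].

**Theorem 2.1.** *If (1.1) has a solution, then $x^k$ converges to a primal-dual solution $x^*=(u^*,w^*,b^*)$.*

## 3. Further properties of BOSVS

**Lemma 3.1.** *If $\|A\|^2\le L$ and $L\ge1$, then $\delta_k,\Delta_k\le\bar\delta:=c_0L$ for all $k$. Moreover,*
$$\prod_{k\ge1}\max\{1,\delta_k/\delta_{k-1}\}\le\Gamma,$$
*where $\Gamma<\infty$ depends only on $L$, $\tau$, $\eta$, $\sigma$, and $\delta_{\min}$.*

*Proof.* Since $\xi_kQ_k\ge-C/k^2$, every trial value of size at least $L/\sigma$ is accepted. Hence $\delta_k\le\max\{1,\Delta_k,\eta L/\sigma\}$. If $k\ge2$ and $\Delta_k\ge L/\sigma$, then $\delta_k=\Delta_k=\Delta_{k+1}$. Thus $\Delta_k\le\tau\max\{\delta_{\min},L/\sigma\}$, which also bounds the number of times that $\Delta_k$ is raised. For $k\ge3$, the inequality $\delta_k>\delta_{k-1}$ requires a raise at iteration $k$ or $k-1$. Each factor in the product is at most $\bar\delta/\min\{1,\delta_{\min}\}$. □

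Fix a primal-dual solution $x^\circ$, and write $\tilde u^k=u^k-u^\circ$, and similarly $\tilde w^k$ and $\tilde b^k$. The convex function
$$G(w)=\phi(w^\circ+w)-\phi(w^\circ)+\langle b^\circ,w\rangle$$
satisfies $G\ge G(0)=0$. By the optimality conditions and Step 5,
$$F(u^\circ+z)-F(u^\circ)=G(Bz)+\tfrac12\|Az\|^2,\qquad B\tilde u^{k+1}=\tilde w^{k+1}+\frac{b^k-b^{k+1}}\rho.\tag{3.1}$$
Define
$$\theta_k=G(\tilde w^{k+1})+\tfrac12\|A\tilde u^{k+1}\|^2,\qquad P_k=\|A\tilde u^k\|^2+Q_k^+,$$
$$Z_k=(\rho+\beta)\|\tilde w^k\|^2+\rho^{-1}\|\tilde b^k\|^2+Q_k^++C\sum_{j\ge k}j^{-2}.$$
The next lemma is the usual energy computation for BOS and BOSVS [3, 13], with the memory $Q_k$ of the line search included in the energy.

**Lemma 3.2.** *For every $k\ge1$,*
$$\delta_k\|\tilde u^{k+1}\|^2+Z_{k+1}+2\theta_k+(1-\xi)P_k\le\delta_k\|\tilde u^k\|^2+Z_k,\tag{3.2}$$
$$2\sum_{j\ge k}\theta_j\le\Gamma\left(\delta_{k-1}\|\tilde u^k\|^2+Z_k\right).\tag{3.3}$$

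*Proof.* Step 2 gives
$$\delta_kd^k+A^{\mathsf T}A\tilde u^k+B^{\mathsf T}(\rho r^k-\tilde b^k)=0.\tag{3.4}$$
Put $y=w^{k+1}-w^k$. By Steps 4 and 5,
$$s:=-\tilde b^{k+1}-\beta y\in\partial G(\tilde w^{k+1}),\qquad \rho r^k-\tilde b^k=\rho y-\tilde b^{k+1}.$$
Take the inner product of (3.4) with $2\tilde u^{k+1}$, substitute (3.1), and complete the squares. With $z_k=(\rho+\beta)\|\tilde w^k\|^2+\rho^{-1}\|\tilde b^k\|^2$, the result is
$$\begin{aligned}\delta_k\|\tilde u^k\|^2+z_k={}&\delta_k\|\tilde u^{k+1}\|^2+z_{k+1}+2\langle s,\tilde w^{k+1}\rangle+\|A\tilde u^{k+1}\|^2+\|A\tilde u^k\|^2\\&+\beta\|y\|^2+\left[\delta_k\|d^k\|^2+\rho\|r^k\|^2-\|Ad^k\|^2\right].\end{aligned}$$
We have $\langle s,\tilde w^{k+1}\rangle\ge G(\tilde w^{k+1})$, and the bracket is at least
$$\Omega_k\ge Q_{k+1}^+-\xi Q_k^+-C/k^2.\tag{3.5}$$
This proves (3.2). The right side of (3.2) is at most $\max\{1,\delta_k/\delta_{k-1}\}(\delta_{k-1}\|\tilde u^k\|^2+Z_k)$. Iterating this inequality gives (3.3). □

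## 4. The limit of the scaled ergodic error

**Theorem 4.1.** *Suppose that (1.1) has a solution, and let $u^*=\lim u^k$. For each $s\in\partial F(u^*)$, the series in (1.2) converges or diverges to $-\infty$. The maximum $\Lambda$ is attained and finite, and $kE_k\to\Lambda$.*

*Proof.* Take $x^\circ=x^*$. By (3.1), $\partial F(u^*)=B^{\mathsf T}\partial G(0)$. For $q\in\partial G(0)$,
$$\sum_{j=1}^k\langle B^{\mathsf T}q,\tilde u^{j+1}\rangle=\sum_{j=1}^k\langle q,\tilde w^{j+1}\rangle+\rho^{-1}\langle q,b^1-b^{k+1}\rangle.\tag{4.1}$$
Since $\langle q,\tilde w^{j+1}\rangle\le\theta_j$ and $\sum\theta_j<\infty$, the expression (4.1) has a limit $\Sigma(q)\in[-\infty,\infty)$. By the subgradient inequality, (4.1) is at most $kE_k$. Hence $\liminf kE_k\ge\Sigma(q)$ for every $q\in\partial G(0)$.

For the reverse bound, put $z_k=B(\mathbf u_k-u^*)$. Since $\sum\|A\tilde u^j\|^2<\infty$, the Cauchy–Schwarz inequality, applied after discarding a fixed number of terms, gives $k^{-1}\|\sum_{j\le k}A\tilde u^{j+1}\|^2\to0$. Therefore $kE_k=kG(z_k)+o(1)$.

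Choose $q_k\in\partial G(z_k)$. The affine function $G_k(w)=G(z_k)+\langle q_k,w-z_k\rangle$ lies below $G$. In particular $G_k(0)\le0$, so $G_k(w)\le\langle q_k,w\rangle$. For $n\le k$, it follows from (3.1) that
$$\begin{aligned}kG(z_k)&=\sum_{j=1}^kG_k(\tilde w^{j+1})+\rho^{-1}\langle q_k,b^1-b^{k+1}\rangle\\&\le\sum_{j=1}^n\langle q_k,\tilde w^{j+1}\rangle+\sum_{j>n}\theta_j+\rho^{-1}\langle q_k,b^1-b^{k+1}\rangle.\end{aligned}$$
Since $z_k\to0$ and $G$ is real-valued, the $q_k$ are bounded. Pass to a subsequence that realizes $\limsup kE_k$ and on which $q_k\to q\in\partial G(0)$. Letting $k\to\infty$ and then $n\to\infty$ gives $\limsup kE_k\le\Sigma(q)$. □

In particular, $E_k=o(1/k)$ whenever $F$ is differentiable at $u^*$. If $\Lambda>0$, then $\sup_{j\ge k}E_j/E_k\to1$, which agrees with the nearly monotone decay observed in [6].

## 5. An upper bound for the constant

Dividing $f$ and $x^1$ by $t>0$, replacing $\phi(w)$ by $\phi(tw)/t^2$, and replacing $C$ by $C/t^2$ divides all iterates by $t$ and all errors by $t^2$. We refer to this operation as *rescaling*.

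**Theorem 5.1.** *Let $\beta=0$, $L,S\ge2$, and $m=\min\{L,S\}$. Then (1.3) holds for every problem of class $(L,S,R)$. In particular, for fixed $S$ we have $\sup_kkE_k=\mathcal O(L^2R^2)$.*

*Proof.* By rescaling, we may assume that $R=1$. Choose $x^\circ$ with $\|x^1-x^\circ\|\le1$. Since $-b^k\in\partial\phi(w^k)$ for $k\ge2$, we have $\|\tilde b^k\|\le2$ and $\|Bu^k-w^k\|\le3/\rho$ for these $k$. The function $G$ has Lipschitz constant at most 2, so (3.1) and Jensen's inequality give
$$kE_k\le\sum_{j=1}^k\theta_j+6/\rho.\tag{5.1}$$

We first control $P_k$. For $k\ge2$, take the inner product of (3.4) with $2d^k$ and use $Bd^k=r^k-(Bu^k-w^k)$ to obtain
$$\|A\tilde u^{k+1}\|^2-\|A\tilde u^k\|^2\le\|Ad^k\|^2-2\delta_k\|d^k\|^2-\rho\|r^k\|^2+c\le c-\Omega_k.$$
By (3.5), $P_{k+1}\le P_k+c_1$. Consequently,
$$[(P_{k+1}-c_1)^+]^2\le P_k^2\le[(P_k-c_1)^+]^2+2c_1P_k.\tag{5.2}$$
Define
$$X_k=\|\tilde u^k\|^2+\frac{1-\xi}{2c_1\bar\delta}[(P_k-c_1)^+]^2+L,\qquad Y_k=X_k+Z_k/\delta_k.$$
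Dividing (3.2) by $\delta_k$ and using (5.2), we have
$$X_{k+1}+Z_{k+1}/\delta_k\le Y_k-2\theta_k/\bar\delta,\qquad k\ge2.$$

For $k\ge2$, we also have
$$\|\tilde w^k\|\le\sqrt S\|\tilde u^k\|+3/\rho,\qquad Q_k^+\le c_1+L+[(P_k-c_1)^+]^2/L.$$
Hence $Z_k\le c_2SX_k$. Put $\omega(\delta)=1+c_2S/\delta$ and $\mu_k=\max\{1,\omega(\delta_k)/\omega(\delta_{k-1})\}$. The ratio $(1+t/\delta_{k+1})/(1+t/\delta_k)$ is monotone in $t\in[0,c_2S]$, so
$$Y_{k+1}\le\mu_{k+1}(Y_k-2\theta_k/\bar\delta).$$
The case $k=1$ of (3.2) bounds each of $\theta_1$, $\|\tilde u^2\|^2$, $Z_2$, and $P_2$ by $cL$. Thus $Y_2\le cL$, and
$$\sum_{k\ge1}\theta_k\le cL^2\prod_{k\ge3}\mu_k.\tag{5.3}$$

Let $\lambda_i=\delta_{\min}\tau^i$, and consider the consecutive indices $k\ge3$ with $\Delta_k=\lambda_i$. Only the last can raise $\Delta_k$, and in that case $\mu_k=1$. For the others, $\lambda_i\le\delta_k\le\max\{\delta_{k-1},\lambda_i\}$, so
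$$\mu_k=\omega(\delta_k)/\omega(\max\{\delta_{k-1},\lambda_i\}).$$
The product of these factors telescopes, and it is at most
$$\frac{\omega(\lambda_i)}{\omega(\bar\delta)}\le\min\left\{1+\frac{c_2S}{\lambda_i},\frac{\bar\delta}{\lambda_i}\right\}\le1+cm\tau^{-i}.$$
Finally, splitting the sum at $i=\log m/\log\tau$ gives
$$\sum_{i\ge0}\log(1+cm\tau^{-i})\le\frac{(\log m)^2}{2\log\tau}+c\log m.$$
Together with (5.1) and (5.3), this proves (1.3). □

## 6. A matching lower bound

In this section $\beta=0$, $f=0$, and $B$ is diagonal and positive definite. Put
$$K=\rho B^2,\quad M_\delta=\delta I+K,\quad\psi(v)=\phi(Bv),\quad v^k=B^{-1}w^k,\quad g^k=-Bb^k.$$
We start with $v^1=u^1$ and set $g^0=g^1$. As long as $Au^k=0$, the updates in Steps 2, 4, and 5 are equivalent to
$$M_{\delta_k}d^k=-(2g^k-g^{k-1}),\qquad v^{k+1}=u^{k+1}-K^{-1}(g^{k+1}-g^k),\tag{6.1}$$
together with $g^{k+1}\in\partial\psi(v^{k+1})$. Moreover,
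$$\rho\|r^k\|^2=\|d^k+K^{-1}(g^k-g^{k-1})\|_K^2.\tag{6.2}$$

Where $g^k$ is constant, (6.1) is gradient descent in the metric $M_{\delta_k}$. We will move the error into a coordinate with a small entry of $K$ while $\delta_k$ is small, and into coordinates with a large entry while $\delta_k$ is large. Each such cycle amplifies the error and raises $\Delta_k$ only once. During these cycles the iterates stay in $\mathcal N(A)$, and $A$ serves only to make the line search reject the unwanted trial values.

### 6.1. The matrices

Let $D\ge1$ be large, and let $\gamma\ge1$ be a constant to be fixed in Lemma 6.3. Put $\lambda_i=\delta_{\min}\tau^i$, and let $n\ge1$ satisfy
$$\lambda_n\le D/(2\eta^2).\tag{6.3}$$
We call the diagonal entries of $K$ *weights*. There are $N=7n+1$ coordinates. One has weight $D$ and unit vector $e$. For each $i=0,\dots,n-1$, there are seven more:

- one coordinate of weight $\delta_{\min}$, with unit vector $e_i$;
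- two pairs of coordinates with weights $(D,2D)$, with indicator vectors $p_i$ and $p_i'$;
- one pair with weights $(\delta_{\min},D)$, with indicator vector $q_i$.

The matrix $A$ has one row for each pair, which forms $\sqrt{\gamma D/2}$ times the difference of the two coordinates. Thus $\|A\|^2=\gamma D$, $\|B\|^2=2D/\rho$, and $\mathcal N(A)$ is spanned by the vectors just named.

Let $\nu_i'$ be the largest of the numbers $\eta^j\lambda_i$ not exceeding $D$, and let $\nu_i$ be the largest of the numbers $\eta^j\lambda_{i+1}$ not exceeding $\nu_i'$. By (6.3),
$$2\lambda_{i+1}\le D/\eta^2<\nu_i\le\nu_i'\le D.$$
With $t_i=2(\nu_i'-\nu_i)/(\nu_i'-\lambda_i)$, we have
$$2M_{\nu_i}-t_iM_{\lambda_i}=(2-t_i)M_{\nu_i'},\qquad 1/\eta\le2-t_i\le2.\tag{6.4}$$

### 6.2. A polygonal path

Consider a path with vertices $U_0,\dots,U_J$. Segment $j$ carries a *parameter* $\delta$ and a *slope* $a_j\ne0$. Its *velocity* is $-M_\delta^{-1}a_j$, and we require $U_j-U_{j-1}$ to be $T_j$ times the velocity for some $T_j>0$. Let $\ell_j$ be the affine functions with gradients $a_j$ such that
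$$\ell_j(U_j)=\ell_{j+1}(U_j)\quad(j<J),\qquad\ell_J(U_J)=0.$$
We call the path a *chain* if, at each vertex, the functions of the adjacent segments are strictly larger than all the others. Then $\max_i\ell_i$ equals $\ell_j$ on segment $j$ and decreases strictly along the path. Let $\mathcal U$ be the open convex set on which all the $\ell_j$ are negative.

Chains can be joined. Suppose that a second chain starts at $U_J$ and has all its other vertices in $\mathcal U$. If its slopes are multiplied by a sufficiently small $\varepsilon>0$, then the union is a chain. Indeed, as $\varepsilon\to0$ the new affine functions tend to zero, and the old ones change by a common constant that tends to zero. The old maximum is positive at $U_0,\dots,U_{J-1}$ and negative at the new vertices, and the conditions at $U_J$ are inherited from the two chains. Likewise, if $0$ belongs to the sets $\mathcal U$ of both chains, then it belongs to that of the union for small $\varepsilon$.

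Start at $U_0=e/\sqrt D$. For $i=0,\dots,n-1$, append the following four pieces, where $U$ always denotes the current endpoint.

- **(a)** One segment with parameter $\lambda_i$ and velocity $-U+te_i$, ending at $\frac34U+\frac14te_i$. Here $t>0$ is chosen so that $te_i$ and $U$ have the same $M_{\lambda_i}$-norm.
- **(b)** Two short segments with parameters $\lambda_i$ and $\nu_i$, and slopes $a=60De+t_iM_{\lambda_i}p_i$ and $a'=40De+M_{\nu_i}p_i$.
- **(c)** One segment as in (a), with $\nu_i$ and $q_i$ in place of $\lambda_i$ and $e_i$.
- **(d)** Two short segments with parameters $\nu_i$ and $\lambda_{i+1}$, and slopes $a=60De+M_{\nu_i}p_i'$ and $a'=40De$.

Call the resulting endpoint $\bar U$, and append a last segment with parameter $\lambda_n$ and velocity $-\bar U$, ending at $0$. The slopes of each piece, including the last segment, are then multiplied by a factor $\varepsilon$ belonging to that piece.

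All velocities lie in $\mathcal N(A)$. We call the middle vertex of (b) or (d) a *switch*. The other interior vertices are *ordinary*, and the parameter does not change at them.

**Lemma 6.1.** *The lengths in (b) and (d) and the factors $\varepsilon$ can be chosen so that the path is a chain. With the other choices fixed, the last factor can be arbitrarily small. Moreover,*
$$\|\bar U\|_K^2\ge\prod_{i=0}^{n-1}\frac{D}{1536\eta^2\lambda_i}.\tag{6.5}$$

*Proof.* We join the pieces in order and maintain three properties: $0\in\mathcal U$; the endpoint has a positive $e$-component; and the endpoint and all slopes vanish in the coordinates not yet used.

In (a), put $M=M_{\lambda_i}$. The inner product of the slope $M(U-te_i)$ with the new endpoint is $\frac12\|U\|_M^2>0$, so the affine function of this piece is negative at $0$. The earlier functions take the same values at the new endpoint as at $\frac34U$. These values are negative, since the functions are negative at $0$ and nonpositive at $U$. Hence (a) can be joined, and the same argument applies to (c).

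In (b) and (d), the vector $a'-a$ has $e$-component $-20D$, and its two other possibly nonzero entries have modulus at most $6D$. Therefore
$$\langle a'-a,z\rangle\ge200D-96D>0\tag{6.6}$$
whenever the $e$-component of $z$ is at most $-10$ and its other entries have modulus at most $8$. Both velocities have this property, so the two segments form a chain.

The preceding segment is of type (a) or (c). Its slope has a positive $e$-component and vanishes on the new pair, so its affine function decreases along both new segments. The other earlier functions are negative at $U$. Thus the new vertices lie in $\mathcal U$ if the segments are short. Since $\langle a,U\rangle>0$ and $\langle a',U\rangle>0$, both new affine functions are negative at $0$ for short segments, and the $e$-component stays positive. The last segment can be joined because $0\in\mathcal U$.

If cycle $i$ begins at $U$, then (a) creates an $e_i$-component whose square is at least $\|U\|_K^2/(32\lambda_i)$. Piece (b) leaves it unchanged. Hence the starting point $U'$ of (c) satisfies
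$$\|U'\|_{M_{\nu_i}}^2\ge\frac{D\|U\|_K^2}{32\eta^2\lambda_i}.$$
Since $\|q_i\|_K^2\ge\frac13\|q_i\|^2_{M_{\nu_i}}$, piece (c) creates a $q_i$-component with squared $K$-norm at least $\|U'\|^2_{M_{\nu_i}}/48$. Piece (d) leaves it unchanged. As $\|U_0\|_K=1$, (6.5) follows. □

### 6.3. Realization of the path by BOSVS

Let $W$ be a large integer and let $h>0$ be small. Define a finite sequence $g^1,g^2,\dots$ by repeating the value $ha_j$ exactly $\lceil T_j/h\rceil$ times for $j=1,\dots,J$. At each ordinary vertex, insert $W-1$ equally spaced values between $ha_j$ and $ha_{j+1}$.

Let $\delta_k$ be the parameter of the segment or ordinary vertex to which $k$ belongs, with three exceptions: $\delta_1=1$; the first index after the switch in (b) receives $\nu_i'$; and the first index after the switch in (d) receives $\nu_i$. Set $u^1=v^1=U_0$, and define $u^k$ and $v^k$ by (6.1).

Every $d^k$ lies in $\mathcal N(A)$. Indeed, $d^1$ is a combination of $e$ and $e_0$, and each nonexceptional step is a linear combination of velocities. At a switch, (6.4) gives
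$$2a'-a=\begin{cases}20De+(2-t_i)M_{\nu_i'}p_i&\text{in (b)},\\20De-M_{\nu_i}p_i'&\text{in (d)},\end{cases}\tag{6.7}$$
which covers the other two exceptions.

The number of indices at which $g^k$ changes is independent of $h$. Hence $u^k$ and $v^k$ follow the path with an error $\mathcal O(h)$. In the rest of this section, the constants in $\mathcal O(\cdot)$ may depend on all quantities chosen earlier, while $c$ keeps its original meaning. By the *block* of an interior vertex $U_j$, we mean the indices from the middle of segment $j$ to the middle of segment $j+1$.

Let $\ell^k$ be the affine functions with gradients $g^k$ such that $\ell^{k+1}(v^k)=\ell^k(v^k)$ and the last one vanishes at $0$. Write $\bar M=M_{\lambda_n}$ and $a_J=\bar\varepsilon\bar M\bar U$, where $\bar\varepsilon$ is the last factor. Define the convex function
$$\psi(u)=\max\left\{\max_k\ell^k(u),\ \tfrac12h\bar\varepsilon\|\bar U\|_{\bar M}\|u\|_{\bar M}\right\}.\tag{6.8}$$
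Given $\vartheta\in(0,\frac12)$, let $k_0$ be an index on the last segment with $u^{k_0}=\vartheta\bar U+\mathcal O(h)$.

**Lemma 6.2.** *If $\bar\varepsilon$ is sufficiently small, then $W$ is sufficiently large, and then $h$ is sufficiently small, we have $\psi(0)=0$ and $g^k\in\partial\psi(v^k)$ for $k\le k_0$.*

*Proof.* We first show that throughout the block of $U_j$,
$$\langle a_{j+1}-a_j,v^{k+1}-v^k\rangle>0.\tag{6.9}$$
By the chain property, both adjacent velocities have a positive inner product with $a_{j+1}-a_j$. At an ordinary vertex, $(v^{k+1}-v^k)/h$ is within $\mathcal O(1/W)$ of a convex combination of them, so (6.9) holds for large $W$. At a switch with factor $\varepsilon$, the vector $(v^{k+1}-v^k)/(\varepsilon h)$ is one of the two unscaled velocities, or it is
$$-M_{\delta_k}^{-1}a-K^{-1}(a'-a)\quad\text{or}\quad-M_{\delta_k}^{-1}(2a'-a)+K^{-1}(a'-a).$$
By (6.7) and $\delta_k\le D$, the last two vectors have $e$-components at most $-30+20$ and $-20$, respectively. Their other entries have modulus at most $2+6$. Thus (6.6) gives (6.9).

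If $i$ and $i+1$ are in this block, then $\ell^{i+1}-\ell^i$ is a nonnegative multiple of $\langle a_{j+1}-a_j,\cdot-v^i\rangle$. By (6.9), for $k$ in the block, $\ell^k$ is maximal at $v^k$ among the functions of the block.

Next, each $\ell^i/h$ differs by a constant $\mathcal O(h)$ from the corresponding convex combination of adjacent chain functions, since the gradients change only within $\mathcal O(h)$ of a vertex. A function that does not occur in the block gives weight at least $1/W$ to a chain function other than $\ell_j$ and $\ell_{j+1}$. That chain function is below the maximum by a fixed margin between the two midpoints. Hence, for small $h$, $\ell^k$ is maximal at $v^k$ among all the $\ell^i$. The same margin argument applies on the first half of the first segment and the second half of the last. It also gives $\max_i\ell^i(0)=0$.

For small $\bar\varepsilon$, the function $\frac12\bar\varepsilon\|\bar U\|_{\bar M}\|\cdot\|_{\bar M}$ is strictly below $\max_j\ell_j$ at the vertices preceding $\bar U$. At $\bar U$ and $\vartheta\bar U$ it equals half of that maximum. By convexity, it is strictly below the maximum on the entire path up to $\vartheta\bar U$. Thus $\psi(v^k)=\ell^k(v^k)$ for $k\le k_0$ and small $h$. □

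**Lemma 6.3.** *There is a $\gamma$, depending only on the parameters of the algorithm, with the following property. If $\bar\varepsilon$, $1/W$, $h$, and $C$ are chosen sufficiently small in this order, then BOSVS generates the prescribed iterates for $k\le k_0$.*

*Proof.* We argue by induction on $k$. By Lemma 6.2, it suffices to show that Step 2 selects the prescribed $\delta_k$. Since $Ad^j=0$ for all $j$, we have $\hat\delta_k=\Delta_k$ for $k\ge2$, and the prescribed value passes the test because $Q_k\ge0$ and $\Omega_k\ge0$.

Along the prescribed sequence, Step 3 raises $\Delta_k$ from $\lambda_i$ to $\lambda_{i+1}$ at the first index after the switch in (b), and at no other index. Hence either $\delta_k=\hat\delta_k$, or $\delta_k\in\{\nu_i',\nu_i\}$ is one of the later trial values. In the second case, we must show that every trial value $\delta\in[\delta_{\min},\delta_k/\eta]$ is rejected.

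The trial step is $\mathcal Td^k$, where $\mathcal T=M_\delta^{-1}M_{\delta_k}$. Put $|z|=\|\mathcal Tz\|_{M_\delta}$. Then
$$\|z\|^2_{M_{\delta_k}}\le|z|^2\le(D/\delta)\|z\|^2_{M_{\delta_k}}.\tag{6.10}$$
The factor $D/\delta$ can be replaced by $2$ if $z$ is supported on coordinates of weight at least $D$.

*The positive terms in the test.* Let $I_j=\|d^j\|^2_{M_{\delta_j}}$ and $I_j'=\|g^j-g^{j-1}\|^2_{K^{-1}}$. By (6.2),
$$Q_k\le2\sum_{j<k}\xi^{k-1-j}(I_j+I_j').$$
The index $k$ lies in a block. Indices more than a quarter of a segment before that block contribute $o(h^2)$ to the sum. For the remaining indices there are two cases.

If the vertex is a switch with factor $\varepsilon$, then the explicit steps give
$$D(\varepsilon h)^2\le I_j\le cD(\varepsilon h)^2,\qquad I_j'\le cD(\varepsilon h)^2.$$
If the vertex is ordinary, then $d^j/h$ stays away from zero, as in the proof of (6.9), while $d^j/h$ and $g^j/h$ change by $\mathcal O(1/W)$ per step. For large $W$, this gives $I_j'\le I_j$ and $I_j\le\xi^{-1/2}I_{j+1}$.

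In both cases, $Q_k+I_k'\le cI_k$ for small $h$. By (6.2) and (6.10), the trial value of $Q_{k+1}$ is at most
$$c|d^k|^2-\|A\mathcal Td^k\|^2.\tag{6.11}$$

*The negative term.* If $z$ equals $t$ on a pair with weights $\kappa<\kappa'$, then the corresponding entry of $A\mathcal Tz$ has modulus
$$\sqrt{\gamma D/2}\;\frac{(\delta_k-\delta)(\kappa'-\kappa)}{(\delta+\kappa)(\delta+\kappa')}\;|t|.$$
Since $\delta_k-\delta\ge(1-1/\eta)D/\eta^2$, its square is at least $\gamma Dt^2/c$ for $p_i$ and $p_i'$, and at least $\gamma D^3t^2/(c\delta^2)$ for $q_i$.

We can write $d^k=z+z'$. Here $z'$ is a multiple of the velocity in (c), and $z$ is either a multiple of a velocity with parameter $\nu_i$ in (b) or (d), or an exceptional step from (6.7). Either term may be zero.

The vector $z$ is supported on $e$ and one pair $p\in\{p_i,p_i'\}$, and its $e$-component is at most $60\eta$ times its $p$-component in modulus. By the sharper form of (6.10), the $p$-entry of $A\mathcal Tz$ therefore has modulus at least $\sqrt\gamma|z|/c$.

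If $t$ is the $q_i$-component of $z'$, then $\|z'\|^2_{M_{\nu_i}}=2t^2\|q_i\|^2_{M_{\nu_i}}\le8Dt^2$. By (6.10), $|z'|^2\le8D^2t^2/\delta$. Since $z$ vanishes on this pair, the $q_i$-entry gives
$$\sqrt\gamma|z'|\le c\|A\mathcal Td^k\|.$$
The $p$-entry of $A\mathcal Tz'$ has modulus at most $\sqrt\gamma|z'|$, because both weights of $p$ are at least $D$. Hence
$$\sqrt\gamma|z|\le c\left(\|A\mathcal Td^k\|+\sqrt\gamma|z'|\right)\le c\|A\mathcal Td^k\|.$$

It follows that $\|A\mathcal Td^k\|^2\ge\gamma|d^k|^2/c$, where $c$ does not depend on $\gamma$. For a sufficiently large $\gamma$, (6.11) is strictly negative. Only finitely many trials occur before $k_0$, so all the unwanted values are rejected when $C$ is sufficiently small. □

**Theorem 6.4.** *Let $\beta=0$, and fix any admissible values of the other parameters. For every $m\ge c$, there is a problem of class $(m,m,R)$, for some $R\ge1$, which has dimension $N=l\le c\log m$, has a unique solution $u^*$, and satisfies*
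$$\min\left\{\Lambda,\ \max_k\|u^k-u^*\|^2\right\}\ge m^{-c}\exp\left(\frac{(\log m)^2}{2\log\tau}\right)R^2.$$

*Proof.* Take $D=m/\max\{\gamma,2/\rho\}$, so that $\|A\|^2,\|B\|^2\le m$. Let $n$ be the largest integer satisfying (6.3). Then $|n-\log m/\log\tau|\le c$, and (6.5) gives
$$\|\bar U\|_K^2\ge768^{-n}\tau^{n(n+1)/2}\ge m^{-c}\exp\left(\frac{(\log m)^2}{2\log\tau}\right).\tag{6.12}$$

By (6.8) and $\psi(0)=0$, the unique solution is $u^*=0$. Since $B$ is invertible, $x^*=0$. The vector $s=ha_J$ belongs to $\partial F(0)$, and (6.8) gives $|\langle s,v\rangle|\le2\psi(v)$ for all $v$. By Theorem 4.1,
$$\Lambda\ge\sum_{k\ge1}\langle s,u^{k+1}\rangle.$$

The terms with $k<k_0$ form a Riemann sum along the path:
$$\sum_{k<k_0}\langle s,u^{k+1}\rangle=\frac{1-\vartheta^2}2\|\bar U\|^2_{\bar M}+\frac{\bar\varepsilon}2\sum_{j<J}T_j\langle\bar M\bar U,U_{j-1}+U_j\rangle+\mathcal O(h).\tag{6.13}$$
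The sum over $j<J$ does not depend on $\bar\varepsilon$.

The second identity in (6.1) holds for all $k$. Moreover, $g^{k_0}=s$, $g^k\to0$, and $\psi(v^{k+1})\le\theta_k$. Since $v^{k_0}=\vartheta\bar U+\mathcal O(h)$ and $Q_{k_0}=\mathcal O(h^2)$, (3.3) yields
$$\sum_{k\ge k_0}\langle s,u^{k+1}\rangle\ge-2\sum_{k\ge k_0}\theta_k-\|s\|^2_{K^{-1}}\ge-\Gamma\left(\vartheta^2\|\bar U\|^2_{\bar M}+2C\right)-\mathcal O(h).$$
Here $\Gamma$ is the constant of Lemma 3.1 for $L=m$. Choosing $\bar\varepsilon$, $\vartheta$, $1/W$, $h$, and $C$ sufficiently small, in this order, we obtain $\Lambda\ge\frac14\|\bar U\|_K^2$. The iterates pass within $\mathcal O(h)$ of $\bar U$, so we also have $\max_k\|u^k\|^2\ge\|\bar U\|_K^2/(4D)$.

The Lipschitz constant of $\phi$ is $\mathcal O(h)$, and $\|x^1\|^2=1/D+1/\rho+\mathcal O(h^2)$. Thus the problem is of class $(m,m,R)$ with $R\le c$, and (6.12) proves the theorem for all sufficiently small $C\ge0$. Any larger $C$ is reached by rescaling, which enlarges $R$ and leaves $\Lambda/R^2$ and $\|u^k\|/R$ unchanged. □

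**Corollary 6.5.** *Let $\beta=0$ and delete the safeguard by setting $\tau=1$. For each $m\ge c$, the quantity $kE_k/R^2$ is unbounded over all $k$, all $R\ge1$, and all problems of class $(m,m,R)$.*

*Proof.* Choose $D$ as in Theorem 6.4. Now $\lambda_i=\delta_{\min}$ for all $i$, so (6.3) holds for every $n$, and Lemmas 6.1–6.3 are unchanged. For large $m$, each factor in (6.5) is at least $2$. Take $\vartheta=\frac14$ and $k=k_0-1$. For small $\bar\varepsilon$ and $h$, the subgradient inequality and (6.13) give $kE_k\ge\frac14\|\bar U\|_K^2\ge2^{n-2}$, with $R\le c$. Rescaling again removes the restriction on $C$. □

## 7. Conclusion

On every solvable problem of the form (1.1), the ergodic error of BOSVS is $(\Lambda+o(1))/k$. For $\beta=0$, Lipschitz $\phi$, and $\|A\|^2,\|B\|^2\le L$, the logarithm of the worst value of $\Lambda/R^2$ is $(\log L)^2/(2\log\tau)+\mathcal O(\log L)$. BOS and BOSVS therefore share the exponent of $k$, but their worst-case constants differ by a superpolynomial factor. The cause is that Step 3 limits the number of increases of $\delta_k$ without regard to their size, and each permitted increase can amplify the error. When $\|B\|$ is bounded, the constant is at most quadratic in $L$. We have not determined the best power of $L$ in that case, or the worst-case constant for $\beta>0$.

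## References

[1] J. Barzilai and J. M. Borwein, *Two point step size gradient methods*, IMA J. Numer. Anal., 8 (1988), pp. 141–148.

[2] K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao, *ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound*, arXiv:2608.16610, 2026.

[3] Y. Chen, W. W. Hager, M. Yashtini, X. Ye, and H. Zhang, *Bregman operator splitting with variable stepsize for total variation image reconstruction*, Comput. Optim. Appl., 54 (2013), pp. 317–342.

[4] P. L. Combettes and B. C. Vũ, *Variable metric quasi-Fejér monotonicity*, Nonlinear Anal., 78 (2013), pp. 17–31.

[5] D. Davis and W. Yin, *Convergence rate analysis of several splitting schemes*, arXiv:1406.4834, 2014.

[6] W. W. Hager, M. Yashtini, and H. Zhang, *An $\mathcal O(1/k)$ convergence rate for the variable stepsize Bregman operator splitting algorithm*, SIAM J. Numer. Anal., 54 (2016), pp. 1535–1556.

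[7] W. W. Hager and H. Zhang, *Inexact alternating direction multiplier methods for separable convex optimization*, arXiv:1604.02494, 2016.

[8] B. He and X. Yuan, *On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method*, SIAM J. Numer. Anal., 50 (2012), pp. 700–709.

[9] U. Jang, K. Sun, W. Yin, and E. K. Ryu, *ALiA: Adaptive linearized ADMM*, arXiv:2602.15000, 2026.

[10] Y. Malitsky and T. Pock, *A first-order primal-dual algorithm with linesearch*, SIAM J. Optim., 28 (2018), pp. 411–432.

[11] R. Shefi and M. Teboulle, *Rate of convergence analysis of decomposition methods based on the proximal method of multipliers for convex minimization*, SIAM J. Optim., 24 (2014), pp. 269–297.

[12] A. B. Taylor, J. M. Hendrickx, and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program., 161 (2017), pp. 307–345.

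[13] X. Zhang, M. Burger, and S. Osher, *A unified primal-dual algorithm framework based on Bregman iteration*, J. Sci. Comput., 46 (2011), pp. 20–46.
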